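\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}

\newcommand{\Wpop}{W_{\mathrm{pop}}}
\newcommand{\Wemp}{W_{\mathrm{emp}}}
\newcommand{\polar}{\operatorname{polar}_0}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A One-Coordinate Proof that Finite Polar Exposure\\ Delays Memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polar updates can fit sample-specific detail much sooner than gradient flow. In an aligned random-feature denoiser, Wang, Wang and Cai proved that limiting the total use of these updates brings back a memorization time linear in the dataset size. We give a simpler proof of their recovery theorem, with the same constants and for the same measurable schedules. The proof follows a single number, the coefficient of the empirical fluctuation in the residual, and integrates one chain of inequalities. This yields both bounds on the memorization time without a channel decomposition, a separate solution of polar flow or a comparison trajectory. The population component no longer needs to be aligned with the covariance. A small change to the integrand also gives the optimal lower bound.
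\end{abstract}

\section{Introduction}
\label{sec:intro}
A diffusion model trained on $n$ examples can generate new samples long before it starts to reproduce its training set. Under gradient-based training, the time to memorization grows linearly with $n$ \citep{bonnaire2025,favero2025}. In random-feature models, this delay arises because sample-specific detail lies in directions of small covariance. Muon \citep{jordan2024} replaces an update by its polar factor, which discards the small singular values responsible for the delay.

\citet{wang2026} showed how to recover it. They start with polar flow and, after a gate time, mix it with gradient flow. Their main theoretical result, the recovery theorem (their Proposition~1), bounds the memorization time from both sides. Both bounds are of order $n$ when the integrated polar weight, called the exposure, leaves a positive margin.

Their proof follows the singular channels of the target. It takes the state at the gate from the solution of pure polar flow, observes that the fluctuation channels stay equal, and passes to their weighted average. It then encloses this average between a linear and an exponential curve and solves for the two crossing times. We keep the fluctuation as one matrix and estimate the elapsed time directly. The earlier proof is already short, and its scalar equation and pointwise estimates remain at the center of ours. What we remove is the work before and after them.

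This note contributes the following:
\begin{itemize}
\item We prove the recovery theorem at full strength from one coefficient and one integration, under weaker assumptions on the population component (Proposition~\ref{prop:main}, Appendix~\ref{app:main}).
\item We justify the invariance principle that both proofs use. The earlier proof takes it for granted, although the polar map is discontinuous (Appendix~\ref{app:invariance}).
\item We determine the earliest memorization time that a given exposure allows (Proposition~\ref{prop:sharp}). This addition is not needed for the main proof.
\end{itemize}

\section{Related work}
\label{sec:related}
The closest work is \citet{wang2026}, which contains the only earlier proof that we know. The model, the theorem, the scalar equation~\eqref{eq:scalar} and the two pointwise bounds on its right-hand side are theirs. While discussing normalization, they also note that gradient and polar directions are parallel when the population component is fitted and the remaining singular values agree. We apply that observation to the fluctuation block alone, where it holds from initialization onward.

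Channelwise solutions of linear learning dynamics go back at least to \citet{saxe2014}. \citet{vasudeva2025} give the counterpart for spectral descent, in which all channels advance at one speed until they saturate. Treating an isotropic block as a unit also has precedents. \citet{braun2026} describe the bulk of a phase-retrieval model by one coefficient on an invariant manifold. \citet{shulgin2026} show that a polar step with exact line search solves a quadratic when the residual has equal singular values on a Hessian-invariant subspace.

Our integration is ordinary separation of variables. The invariance lemma adapts the classical contraction estimate for monotone evolution equations \citep{brezis1973}. \citet{liu2026} establish monotonicity and well-posedness for a smoothed polar map, whereas we use the exact map. No result from these works is assumed in our proofs.

\section{Both updates act on the fluctuation as a whole}
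\label{sec:model}
Least-squares training of a denoiser $W\phi$ with fixed features $\phi$ has a gradient proportional to $(W-\Wemp)K$. Here $K\succeq0$ is the empirical feature covariance. The empirical optimum $\Wemp=\Wpop+\Delta$ is the sum of the population optimum and a fluctuation $\Delta\ne0$. Memorization and its arrival time at level $\theta$ are:
\begin{equation}
m(t)=\frac{\tr[(W_t-\Wpop)K\Delta^\top]}{\tr[\Delta K\Delta^\top]},
\qquad
\tau_\theta=\inf\{t\ge0:m(t)\ge\theta\}\in[0,\infty].
\label{eq:mem}
\end{equation}

\paragraph{The Mixed Flow.}
For a compact singular value decomposition $G=U\Sigma V^\top$, put $\polar(G)=UV^\top$, with $\polar(0)=0$. Fix a speed $\eta>0$, a gain $\gamma>0$ and a gate time $t_s\ge0$. A \emph{schedule} is a measurable function $\alpha:[0,\infty)\to[0,1]$ that equals one on $[0,t_s)$. Its exposure is $A_\infty=\int_{t_s}^\infty\alpha(t)\,dt$. Training starts from $W_0=0$, and the residual $E_t=\Wemp-W_t$ obeys:
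\begin{equation}
\dot E=-\alpha\eta\,\polar(EK)-(1-\alpha)\gamma EK,\qquad E_0=\Wemp.
\label{eq:flow}
\end{equation}
Solutions are locally absolutely continuous on $[0,\infty)$, and relations involving derivatives hold almost everywhere.

\paragraph{What We Need from Alignment.}
Call $X$ \emph{disjoint} from $\Delta$ if $X\Delta^\top=0$ and $X^\top\Delta=0$. This says that their row spaces are orthogonal, and so are their column spaces. We assume that, for some $s,\mu>0$:
\begin{equation}
\Delta K=\mu\Delta,\qquad \polar(\Delta)=\Delta/s,\qquad \Wpop\text{ is disjoint from }\Delta.
\label{eq:assume}
\end{equation}
The aligned model of \citet{wang2026} is a special case. There $\Wemp=\sum_ja_ju_jv_j^\top$, with orthonormal families $\{u_j\}$ and $\{v_j\}$, $Kv_j=\lambda_jv_j$ and $a_j,\lambda_j>0$. The fluctuation $\Delta$ is the part of this sum over a nonempty set $\mathcal F$. Their theorem takes $a_j=s$ and $\lambda_j=\mu$ on $\mathcal F$, so $\Delta=s\sum_{j\in\mathcal F}u_jv_j^\top$ satisfies \eqref{eq:assume}.

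\paragraph{Two Identities.}
If $y\in\mathbb R$ and $X$ is disjoint from $\Delta$, then:
\begin{equation}
(y\Delta+X)K=\mu y\,\Delta+XK,
\qquad
\polar(y\Delta+X)=\frac{\sign y}{s}\,\Delta+\polar(X).
\label{eq:identities}
\end{equation}
The second identity holds because singular value decompositions of disjoint matrices concatenate. Both remainders are again disjoint from $\Delta$. Indeed, $XK\Delta^\top=\mu X\Delta^\top=0$ and $(XK)^\top\Delta=KX^\top\Delta=0$, while $\polar(X)$ has the same row and column spaces as $X$.

\section{One integration bounds the memorization time}
\label{sec:result}

\begin{proposition}[Recovery theorem; \citealp{wang2026}, for the aligned model]
\label{prop:main}
Assume \eqref{eq:assume}, and write $\nu=\eta/s$ and $m_s=\nu t_s$. Suppose that $m_s<\theta<1$, that $\nu\ge\gamma\mu$, and that the schedule leaves a margin $\varepsilon_\theta=\theta-m_s-\nu A_\infty>0$. Then every solution of \eqref{eq:flow} satisfies:
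\begin{equation}
t_s+\frac{\varepsilon_\theta}{\gamma\mu}\le\tau_\theta\le t_s+\frac1{\gamma\mu}\log\frac{1-m_s}{1-\theta}.
\label{eq:clock}
\end{equation}
In particular, $\tau_\theta=\Theta(n)$ whenever $\theta$ is fixed, $\mu=\Theta(n^{-1})$, $\gamma=\Theta(1)$, $t_s=O(1)$ and $\varepsilon_\theta$ is bounded away from zero.
\end{proposition}

The proof identifies $1-m$ with the coefficient $y$ in \eqref{eq:identities} and integrates $\dot m-\alpha\nu\le\gamma\mu\le\dot m/(1-m)$ from the gate to the threshold (Appendix~\ref{app:main}). The middle term measures elapsed time, and the outer terms give the two sides of \eqref{eq:clock}. Table~\ref{tab:steps} compares the steps with those of the earlier proof. In the aligned model, the solution exists and is unique (Appendix~\ref{app:invariance}).

\begin{table}[ht]
\centering\small
\caption{\textbf{Steps in the two proofs.} Both begin from the principle that a subspace preserved by the update directions contains the trajectory that starts in it.}
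\label{tab:steps}
\begin{tabularx}{\linewidth}{@{}lXl@{}}
\toprule
Task & \citet{wang2026} & This note\\
\midrule
Equation for $m$ & Channel equations, equality of channels, weighted average & Coefficient of $\Delta$\\
State at the gate & Solution of pure polar flow (their Proposition~5) & Same equation, $\alpha=1$\\
Lower bound & Linear envelope and its crossing time & One integration\\
Upper bound & Exponential comparison curve and its crossing time & Same integration\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{How Tight the Bounds Are.}
The upper bound is attained when $\alpha=0$ between the gate and the threshold. The lower bound can be improved by integrating a logarithmic derivative on that side as well.

\begin{proposition}[Earliest arrival at a given exposure]
\label{prop:sharp}
Under the assumptions of Proposition~\ref{prop:main}:
\begin{equation}
\tau_\theta\ge t_s+A_\infty+\frac1{\gamma\mu}\log\frac{1-m_s}{1-m_s-\varepsilon_\theta}.
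\label{eq:sharp}
\end{equation}
For each value of $A_\infty$ with positive margin, equality holds for the schedule that uses gradient flow from the gate until $m=\theta-\nu A_\infty$, and then spends its whole exposure at $\alpha=1$.
\end{proposition}

Appendix~\ref{app:extensions} proves this and also recovers the unequal-channel extension of \citet{wang2026}. For their finite-exposure example at $n=512$, \eqref{eq:sharp} raises the lower bound from $86.38$ to about $129.7$; the arrival time they report is $148.49$.

\section{Discussion and conclusion}
The recovery theorem depends on one coordinate of the matrix flow. Polar updates can advance that coordinate by at most $\nu A_\infty$ after the gate, and gradient flow must cover the remaining margin at speed at most $\gamma\mu$. The motion of the population component never enters the calculation.

\paragraph{Limitations.}
The simplification is modest in absolute terms, because the original argument is elementary. We retain fixed features, exact polar factors and continuous time without momentum. When the population component is not aligned, our bounds hold for every solution, but we do not prove that one exists. We make no claim about the experiments or the checkpoint-selection rule of \citet{wang2026}.

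\begin{thebibliography}{10}
\bibitem[Bonnaire et~al.(2025)]{bonnaire2025}
T.~Bonnaire, R.~Urfin, G.~Biroli and M.~M\'ezard.
Why diffusion models don't memorize: The role of implicit dynamical regularization in training. arXiv:2505.17638, 2025.

\bibitem[Braun et~al.(2026)]{braun2026}
G.~Braun, H.~Bao, W.~Huang and M.~Imaizumi.
Spectral gradient descent mitigates anisotropy-driven misalignment: A case study in phase retrieval. arXiv:2601.22652, 2026.

\bibitem[Br\'ezis(1973)]{brezis1973}
H.~Br\'ezis.
\emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.

\bibitem[Favero et~al.(2025)]{favero2025}
A.~Favero, A.~Sclocchi and M.~Wyart.
Bigger isn't always memorizing: Early stopping overparameterized diffusion models. arXiv:2505.16959, 2025.

\bibitem[Jordan et~al.(2024)]{jordan2024}
K.~Jordan et~al.
Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

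\bibitem[Liu et~al.(2026)]{liu2026}
J.~Liu, S.~Chen, J.~Liu and C.~Xu.
A continuous-time analysis of smoothed matrix-polar spectral gradient flows for Muon-type optimization. arXiv:2608.01911, 2026.

\bibitem[Saxe et~al.(2014)]{saxe2014}
A.~M. Saxe, J.~L. McClelland and S.~Ganguli.
Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. In \emph{ICLR}, 2014.

\bibitem[Shulgin et~al.(2026)]{shulgin2026}
E.~Shulgin, S.~Laing, A.~Orvieto and P.~Richt\'arik.
A quadratic lens on Muon's polar update: Benefits, pitfalls, and the role of Newton--Schulz. arXiv:2610.30280, 2026.

\bibitem[Vasudeva et~al.(2025)]{vasudeva2025}
B.~Vasudeva, P.~Deora, Y.~Zhao, V.~Sharan and C.~Thrampoulidis.
How Muon's spectral design benefits generalization: A study on imbalanced data. arXiv:2510.22980, 2025.

\bibitem[Wang et~al.(2026)]{wang2026}
X.~Wang, H.~Wang and W.~Cai.
Controlling polar exposure to delay memorization in diffusion models. arXiv:2610.02780, 2026.
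\end{thebibliography}

\appendix

\section{Proof of the recovery theorem}
\label{app:main}

\paragraph{Proof of Proposition~\ref{prop:main}.}
The matrices $y\Delta+X$, with $X$ disjoint from $\Delta$, form a subspace that contains $E_0=\Delta+\Wpop$. By \eqref{eq:identities}, both update directions preserve it, so $E_t=y(t)\Delta+X_t$ for all $t$ (Lemma~\ref{lem:invariance} below). Since $X_tK\Delta^\top=0$, definition \eqref{eq:mem} gives $m=1-y$. On $[0,\tau_\theta)$ we have $y>0$, and the coefficient of $\Delta$ in \eqref{eq:flow} reads:
\begin{equation}
\dot m=\alpha\nu+(1-\alpha)\gamma\mu(1-m),\qquad m(0)=0.
\label{eq:scalar}
\end{equation}
Thus $0\le m<\theta$ on this interval. Before the gate, \eqref{eq:scalar} gives $m=\nu t\le m_s<\theta$, so $\tau_\theta>t_s$ and $m(t_s)=m_s$. From $0<1-m\le1$ and $\nu\ge\gamma\mu$:
\begin{equation}
\dot m-\alpha\nu\;\le\;\gamma\mu\;\le\;\alpha\,\frac{\nu}{1-m}+(1-\alpha)\gamma\mu\;=\;\frac{\dot m}{1-m}.
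\label{eq:chain}
\end{equation}
Integrate from $t_s$ to any finite $t\in[t_s,\tau_\theta]$:
\begin{equation}
m(t)-m_s-\nu A_\infty\;\le\;\gamma\mu\,(t-t_s)\;\le\;\log\frac{1-m_s}{1-m(t)}.
\label{eq:integrated}
\end{equation}
The right side is at most $\log\frac1{1-\theta}$, so $\tau_\theta$ is finite. Taking $t=\tau_\theta$, where $m=\theta$, gives \eqref{eq:clock}. In the stated scaling, $\gamma\mu(\tau_\theta-t_s)$ therefore lies between two positive constants, and $\tau_\theta=\Theta(n)$. \qed

\section{The invariance principle shared by both proofs}
\label{app:invariance}
For a Lipschitz vector field, a trajectory cannot leave a subspace to which the field is tangent. \citet{wang2026} apply this principle to the span of the channels, and Appendix~\ref{app:main} applies it to a different subspace. Because $\polar$ is discontinuous, we check that it remains valid.

\begin{lemma}
\label{lem:invariance}
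Let $\mathcal S$ be a linear space of matrices that contains $E_0$ and is closed under $Y\mapsto YK$ and $Y\mapsto\polar(Y)$. Then every solution of \eqref{eq:flow} stays in $\mathcal S$.
\end{lemma}

\paragraph{Proof.}
Use the Frobenius inner product. If $G=\sum_i\sigma_ip_iq_i^\top$ is a singular value decomposition and $H$ is any matrix of the same size, then
\[
\langle\polar(H),G\rangle=\sum_i\sigma_i\,p_i^\top\polar(H)q_i\le\sum_i\sigma_i=\langle\polar(G),G\rangle .
\]
Adding the inequality with $G$ and $H$ exchanged shows that $\Phi_t(G)=\alpha\eta\polar(G)+(1-\alpha)\gamma G$ is monotone: $\langle\Phi_t(G)-\Phi_t(H),G-H\rangle\ge0$.

Write $E=Y+N$ with $Y\in\mathcal S$ and $N\perp\mathcal S$. Symmetry of $K$ gives $NK\perp\mathcal S$, while $\dot Y$ and $\Phi_t(YK)$ lie in $\mathcal S$. Hence:
\[
\tfrac12\tfrac{d}{dt}\|NK^{1/2}\|_F^2=\langle\dot E,NK\rangle=-\langle\Phi_t(EK)-\Phi_t(YK),\,EK-YK\rangle\le0 .
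\]
Since $N_0=0$, we have $NK=0$ at all times. Then $\dot E=-\Phi_t(YK)\in\mathcal S$, and so $E_t\in\mathcal S$. \qed

\paragraph{Existence and Uniqueness in the Aligned Model.}
The span of the matrices $u_jv_j^\top$ satisfies Lemma~\ref{lem:invariance}, since $\polar(\sum_jc_ju_jv_j^\top)=\sum_j\sign(c_j)u_jv_j^\top$. The solutions are therefore exactly the curves $W_t=\sum_jx_j(t)a_ju_jv_j^\top$ with:
\begin{equation}
\dot x_j=\alpha\,\frac{\eta}{a_j}\sign(1-x_j)+(1-\alpha)\gamma\lambda_j(1-x_j),\qquad x_j(0)=0.
\label{eq:channels}
\end{equation}
Until $x_j$ reaches one, this is a linear equation with bounded measurable coefficients. Afterwards $x_j$ must remain at one, because $(1-x_j)^2$ cannot increase. The solution of the linear equation, stopped at one, is thus the unique solution of \eqref{eq:channels}. It is nondecreasing and takes values in $[0,1]$.

\section{The optimal lower bound and unequal channels}
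\label{app:extensions}

\paragraph{Proof of Proposition~\ref{prop:sharp}.}
On $[t_s,\tau_\theta]$, let $A(t)=\int_{t_s}^t\alpha$ and $z=1-m+\nu A(t)$, so that $z\ge1-m>0$. Equation~\eqref{eq:scalar} gives $-\dot z=(1-\alpha)\gamma\mu(1-m)$, and hence $-\dot z/z\le(1-\alpha)\gamma\mu$. Integration yields:
\[
\tau_\theta-t_s\ge f\bigl(A(\tau_\theta)\bigr),
\qquad
f(b)=b+\frac1{\gamma\mu}\log\frac{1-m_s}{1-\theta+\nu b}.
\]
For $0\le b\le A_\infty$, we have $0<1-\theta+\nu b\le1-m_s-\varepsilon_\theta<1$. Together with $\nu\ge\gamma\mu$, this gives
\[
f'(b)=1-\frac{\nu}{\gamma\mu(1-\theta+\nu b)}<0 .
\]
Thus $\tau_\theta-t_s\ge f(A_\infty)$, which is \eqref{eq:sharp}. Under the stated schedule, gradient flow carries $m$ from $m_s$ to $\theta-\nu A_\infty$ in time $f(A_\infty)-A_\infty$. Polar flow covers the rest in time $A_\infty$, so equality holds. \qed

\paragraph{Unequal Fluctuation Channels.}
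The same integration gives Proposition~6 of \citet{wang2026}. Here the channels are needed, and we use their averaging step. In the aligned model, let $a_j$ and $\lambda_j$ vary over $\mathcal F$, with $0<\mu_{\min}\le\lambda_j\le\mu_{\max}$ and $\eta/a_j\ge\gamma\lambda_j$. Then $m=\sum_{j\in\mathcal F}\omega_jx_j$, where the weights $\omega_j\propto\lambda_ja_j^2$ sum to one. Put:
\[
\overline\nu=\sum_{j\in\mathcal F}\omega_j\frac{\eta}{a_j},
\qquad
m_s=m(t_s)=\sum_{j\in\mathcal F}\omega_j\min\Bigl\{\frac{\eta t_s}{a_j},1\Bigr\},
\qquad
\varepsilon_\theta=\theta-m_s-\overline\nu A_\infty,
\]
and suppose that $\theta<1$ and $\varepsilon_\theta>0$. Since $m$ is nondecreasing, $\tau_\theta>t_s$. By \eqref{eq:channels}, each fluctuation channel satisfies $\gamma\mu_{\min}(1-x_j)\le\dot x_j\le\alpha\eta/a_j+\gamma\mu_{\max}$, both before and after it reaches one. Averaging gives, on $[t_s,\tau_\theta)$:
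\[
\frac{\dot m-\alpha\overline\nu}{\gamma\mu_{\max}}\le1\le\frac{\dot m}{\gamma\mu_{\min}(1-m)}.
\]
Integrating as in \eqref{eq:integrated} shows that $\tau_\theta$ is finite and that:
\[
t_s+\frac{\varepsilon_\theta}{\gamma\mu_{\max}}\le\tau_\theta\le t_s+\frac1{\gamma\mu_{\min}}\log\frac{1-m_s}{1-\theta}.
\]

\end{document}
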